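\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\D{\mathcal{D}}
\def\A{\mathcal{A}}
\def\F{\mathbb{F}_2}
\def\sN{\mathsf{N}}
\def\sE{\mathsf{E}}
\def\sS{\mathsf{S}}
\def\sW{\mathsf{W}}
\def\BS{\textup{BondSat}}
\newcommand{\cl}[1]{\langle #1\rangle}

\title{Bonds without teridentity: undecidable completeness and the full power of NP on Boolean domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle
\begin{abstract}
Peirce's bonds are the primitive positive compositions of relations in which free variables occur once and bound variables at most twice. When the ternary identity (teridentity) is available they are as expressive as unrestricted compositions. We show that without it they behave very differently, already on two elements. First, on every finite domain with at least two elements it is undecidable whether a given relation bonds all relations, or whether it bonds teridentity. This remains so for relations that generate all others by primitive positive formulas. Second, every such domain carries continuum many maximal bond closed classes, although it has only finitely many maximal coclones. Third, every problem in NP is equivalent, under polynomial time Turing reductions, to satisfiability over a single Boolean relation with at most two occurrences of each variable. Thus, unless $\mathrm{P}=\mathrm{NP}$, Schaefer's dichotomy has no analog for read-twice formulas when constants are not assumed to be available. The main tool is a Boolean encoding of large domains whose behavior can be controlled under arbitrary wiring of its bits.

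\bigskip

\textbf{Keywords}: bond, teridentity, Peirce's reduction thesis, relational completeness, Sheffer relation, maximal class, undecidability, constraint satisfaction problem, edge CSP, Schaefer's dichotomy
\medskip

\textbf{MSC}: 08A02, 08A70, 03D35, 68Q15, 68Q17
\end{abstract}

\section*{Introduction}

C.S. Peirce thought of the argument places of relations as chemical valences, which can be joined two at a time and never three. In predicate calculus, his compositions, now called bonds \cite{Bur91,Herz}, are given by primitive positive (pp) formulas whose free variables occur once and whose bound variables occur at most twice. Clone theory and the theory of constraint satisfaction problems (CSP) were later built on pp-formulas with no such restriction. Peirce already knew that the difference comes down to one relation. If the teridentity $I_3(x,y,z):=[x=y=z]$ is at hand, then variables can be copied, and every pp-composition becomes a bond.

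The unrestricted theory is orderly. By the Pol-Inv Galois connection \cite{BKKR,Gei68}, maximal coclones correspond to minimal clones. A finite domain has finitely many of those \cite{Ros86}, seven in the Boolean case \cite{Lau}, and one can decide whether finitely many given relations pp-compose all others. Satisfiability of conjunctions over a fixed finite set of relations is either in P or NP-complete. Schaefer proved this for Boolean relations \cite{Sch78}, and Bulatov and Zhuk for all finite domains \cite{Bul17,Zhuk20}.

Our starting point is a recent paper of Koshkin \cite{Kosh26}, which continues his study \cite{Kosh23} of Peirce's reduction thesis. It derives pp-completeness of relations from completeness of functions, obtains `Sheffer relations' that compose all others by themselves, and converts the resulting decompositions into bonds by means of teridentity. It closes by calling for relational counterparts of the classical completeness criteria and of the descriptions of maximal classes. We take up this question for Peirce's own composition. A set of relations bonds everything exactly when it is pp-complete and bonds teridentity. One might therefore expect that a criterion for bonds requires only a few more maximal classes, those that obstruct the copying of variables, and that at least on two elements they could be listed.

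Bonds have been rediscovered several times, and much of what is known about them encourages this expectation. Their satisfiability problem is called the read-twice or edge CSP. The search for a version of Schaefer's theorem for it goes back to Istrate \cite{Ist97} and Feder \cite{Fed01}. For sets of Boolean relations that contain both constants, Feder showed that the read-twice problem is as hard as the unrestricted one unless all the relations are $\Delta$-matroids. Wide classes of $\Delta$-matroids were then shown to be tractable \cite{DF03,KKR}. For {\it counting} solutions, where one speaks of Holant problems, a Boolean dichotomy holds with no assumption about constants. It is due to Lin and Wang \cite{LW}, and was recently extended to complex weights \cite{LMW}. In the opposite direction, the closest result we know is that of Cook and Bruck \cite{Cook05,CB05}, see also \cite{MB12}. They proved that it is undecidable, in general, whether one given relation can be bonded from another. This does not by itself rule out a completeness criterion, for which only the maximal classes matter, nor a dichotomy.

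We will show that the expectation fails on every finite domain with at least two elements. It is undecidable whether a relation bonds all relations, and whether it bonds teridentity, even if the relation is known to be pp-complete (Theorem \ref{Undec}). There are continuum many maximal bond closed classes (Theorem \ref{Max}). The same construction answers the question about Schaefer's theorem. Every problem in NP is equivalent, under polynomial time Turing reductions, to the read-twice satisfiability problem of one Boolean relation (Theorem \ref{AllNP}). Unless $\mathrm{P}=\mathrm{NP}$, Boolean read-twice problems thus have a dichotomy for counting solutions, but none for deciding whether there is one. We stress that constants are not assumed to be available, so Theorem \ref{AllNP} says nothing about Feder's setting, and that the relations we construct have very large arity.

The proofs have two stages. On a large domain, we design relations whose connected read-twice conjunctions are all satisfiable, except possibly those that form a correctly tiled rectangle. The ingredients here are familiar: simulation of machines by tilings \cite{vEB97}, Tseitin's parity contradictions \cite{Tse68}, and the strategy of making malformed instances harmless, used by Feder and Vardi to capture NP in fragments of logic \cite{FV98}. The main difficulty is in the second stage, the descent to two elements. Once a variable is replaced by a block of bits, nothing forces an instance to connect blocks to blocks bit by bit. We show that for a random encoding every wiring of the bits can be untangled in polynomial time. What is left is a conjunction over the large domain and a bipartite matching problem (Theorem \ref{Transfer}).

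Section \ref{Prelim} fixes the terminology. Section \ref{Mos} constructs the relations on large domains. In Section \ref{Wires} we introduce the encoding and untangle the wirings, and in Section \ref{Down} we use it to pass to Boolean relations. Section \ref{NPsec} deals with satisfiability, and Section \ref{Compl} with completeness and maximal classes. The last section lists some open problems.

\section{Preliminaries}\label{Prelim}

Domains are finite, relations have positive finite arity, and we use the same letter for a relation and its predicate. The letter $\D$ always stands for a domain with at least two elements, two of which are named $0$ and $1$. A {\bf Boolean relation} is a relation on $\{0,1\}$, which we identify with the field $\F$. It can also be regarded as a relation on $\D$ with the same tuples. A set of relations is {\bf pp-complete} when every relation on its domain can be defined from it using conjunctions and existential quantifiers. The following is a restatement of the definition of bonds in \cite{Kosh26}.

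\begin{definition}[{\bf Networks and bonds}]
A {\bf network} over a set of relations $\Gamma$ is a finite conjunction of atomic formulas with predicates from $\Gamma$ in which no variable occurs more than twice. The atomic formulas are its {\bf nodes}, and their argument places are its {\bf ports}. A variable that occurs twice is a {\bf link}, and a port whose variable occurs only once is {\bf loose}. A {\bf bond} of $\Gamma$ is a relation defined by existentially quantifying all the links of a network over $\Gamma$, and possibly some of its other variables.
\end{definition}

Nodes and links form a graph, with loops and multiple edges allowed, so we can speak of connected networks and of components. A network is satisfiable if and only if all its components are. For finite $\Gamma$, the problem of deciding whether a network over $\Gamma$ is satisfiable is denoted $\BS(\Gamma)$. It belongs to NP.

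We write $\cl\Gamma$ for the set of all bonds of $\Gamma$, and omit braces around single relations. The set $\Gamma$ is {\bf bond closed} when $\cl\Gamma=\Gamma$, and {\bf bond complete} when $\cl\Gamma$ contains all relations on the domain. A relation that is bond complete by itself is a {\bf bond Sheffer relation}. A {\bf maximal class} is a bond closed set that is maximal among the incomplete ones.

\begin{lemma}\label{Basic}
\textup{(i)} If $\Gamma'\subseteq\cl\Gamma$ then $\cl{\Gamma'}\subseteq\cl\Gamma$, and every network over $\Gamma'$ converts into an equisatisfiable network over $\Gamma$. For finite $\Gamma'$ the conversion takes polynomial time.

\textup{(ii)} Finitely many non-empty relations have the same bonds as their Cartesian product.

\textup{(iii)} If $\Gamma$ is pp-complete and $I_3\in\cl\Gamma$ then $\Gamma$ is bond complete.

\textup{(iv)} There is a bond Sheffer relation on $\D$.
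\end{lemma}
\begin{proof}
For (i), replace each node by the network that defines its relation, with fresh bound variables. Free variables of a bond occur once, so the result is again a network. For (ii), the product is a bond of the factors, and each factor is a projection of the product. Claim (iii) is Peirce's observation \cite{Bur91,Kosh26}. Chains and projections of teridentities give identity relations of all arities. We can therefore give all occurrences of a variable different names and attach them to one identity node, with an additional port if the variable is free. For (iv), there is a pp-complete ternary relation $G$ on $\D$, the graph of a Sheffer function \cite[Corollary 1]{Kosh26}. By (ii) and (iii), $I_3\times G$ is bond complete.
\end{proof}

Two further properties will be central to our arguments.
\begin{definition}
A set of relations is {\bf consistent} when every network over it is satisfiable. It is {\bf fragile} when every connected network over it that has a loose port is satisfiable.
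\end{definition}
\noindent Thus, over a fragile set, a connected unsatisfiable network becomes satisfiable when any one of its links is cut into two loose ports. Consistent sets are trivially fragile. By Lemma \ref{Basic}(i), $\Gamma$ is consistent if and only if $\cl\Gamma$ is. In particular, a consistent set on $\D$ cannot bond both $x=0$ and $x=1$, so it is not bond complete.

\section{Mosaics that check themselves}\label{Mos}

In this section we construct fragile sets of relations, on large domains, whose unsatisfiable networks can be described exactly. Each network will be able to do the work assigned to it, or else to be excused by exhibiting a flaw in its own shape.

\begin{definition}[{\bf Tile systems}]
A {\bf tile} is a unit square with a non-empty subset of its sides $\sN,\sE,\sS,\sW$ declared {\bf inner} and given colors. A {\bf tile system} consists of a finite family of tiles $\tau$, a finite set $B$, and for each $\tau$ a {\bf rule} $H_\tau$, which is a set of assignments of elements of $B$ to the inner sides of $\tau$. A {\bf mosaic} is a filling of a rectangle by translates of the tiles, such that the inner sides are exactly those not on the boundary and touching sides have the same color. It is {\bf solvable} when elements of $B$ can be placed on its interior unit edges so that every tile obeys its rule.
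\end{definition}
\noindent Different tiles of the family may have the same inner sides and colors, and rules may be empty. A tile is an {\bf origin} when neither $\sS$ nor $\sW$ is inner, so each mosaic has exactly one origin. Put $o(\tau):=1$ for origins and $o(\tau):=0$ for other tiles.

The {\bf type} of an inner side consists of its direction, its color, and the set of directions of the inner sides perpendicular to it in the same tile. Two types {\bf match} when their directions are opposite and the rest of their data coincide. An {\bf alarm} is a set of one or two types that is not a matching pair. Our domain $\A$ is the disjoint union of the set of alarms, $B$, and $\F^3$.

To each tile $\tau$ we assign a relation $R_\tau$ on $\A$, with its own predicate symbol, whose arguments are indexed by the inner sides $d$ of $\tau$. A tuple $(a_d)$ belongs to $R_\tau$ in the following three cases.
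\begin{itemize}
\item[(A)] At least one entry is an alarm, and every alarm $a_d$ contains the type of its side $d$.
\item[(B)] All entries are in $B$ and they obey $H_\tau$.
\item[(C)] All entries are triples $a_d=(p_d,c_d,c'_d)\in\F^3$. They satisfy those of the equations
\begin{equation}\label{Pass}
c_\sW=c_\sS,\qquad c'_\sW=c_\sN,\qquad c'_\sS=c_\sE
\end{equation}
that mention only inner sides. In addition, either $\sum_dp_d=o(\tau)$, or both $\sN$ and $\sE$ are inner and $c'_\sE\neq c'_\sN$.
\end{itemize}
Every $R_\tau$ is non-empty because of (A). Each mosaic determines a network over the $R_\tau$, with a node for every tile and a link for every interior edge.

We will repeatedly use the following {\bf parity adjustment}. Given a connected graph, a root vertex, and a bit at every vertex, one can put bits on the edges so that at every vertex except the root they add up to the given bit. To do so, put $0$ outside a spanning tree and fill in the tree starting from the leaves.

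\begin{lemma}\label{Mosaic}
A connected network over the relations $R_\tau$ is unsatisfiable if and only if it is the network of an unsolvable mosaic. In particular, these relations form a fragile set.
\end{lemma}
\begin{proof}
We first show that a connected network either is satisfiable or comes from a mosaic.

Suppose that there are loose ports, or links between ports of non-matching types. Give each such variable the set of types of its ports as the value. This is an alarm. After these variables are deleted, every component contains a node that received an alarm. Take one such node as the root of the component, and use parity adjustment to give the remaining links values $(p,0,0)$ with $\sum_dp_d=o(\tau)$ away from the roots. Then the nodes with alarms satisfy (A) and the others satisfy (C).

So assume that every port is linked to a port of the matching type. Write $v\sE$ for the node linked to the east port of $v$, if $v$ has this port, and similarly for the other directions. The partial maps $\sE$ and $\sN$ are injective, with inverses $\sW$ and $\sS$. Since the types match, $v$ and $v\sE$ have the same inner sides among $\sN,\sS$, while $v$ and $v\sN$ have the same inner sides among $\sE,\sW$. Hence, if $v\sE$ and $v\sN$ are defined then so are $v\sE\sN$ and $v\sN\sE$.

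Suppose that $v\sE\sN\neq v\sN\sE$ for some such $v$. Let $\mu$ be $1$ at the node $v\sE\sN$, and $0$ at all other nodes and on undefined expressions. For every node $u$, set
\begin{align*}
(c,c')&:=\big(\mu(u\sE),\mu(u\sE\sN)\big)\quad\text{on its east link, if any},\\
(c,c')&:=\big(\mu(u\sN),\mu(u\sN\sE)\big)\quad\text{on its north link, if any}.
\end{align*}
At any node $w$ the equations \eqref{Pass} hold, their sides being equal to $\mu(w)$, $\mu(w\sN)$ and $\mu(w\sE)$, respectively. At $v$ we have $c'_\sE=1$ and $c'_\sN=0$. Choosing the bits $p$ by parity adjustment with the root $v$, we satisfy (C) everywhere. If there is no origin we can also satisfy (C) everywhere, by giving all links the value $(0,0,0)$.

In the remaining case, there is an origin $v$ and all squares close up. As $\sE$ is injective and $v$ is not in its range, $v\sE^i$ is defined exactly for $0\leq i\leq a$, with some finite $a$. Likewise, $v\sN^j$ is defined exactly for $0\leq j\leq b$. Completing the squares one by one, we get nodes $v_{ij}$, for $0\leq i\leq a$ and $0\leq j\leq b$, with $v_{00}=v$, with $v_{ij}\sE=v_{i+1,j}$ for $i<a$, and with $v_{ij}\sN=v_{i,j+1}$ for $j<b$. Comparison with $v_{i0}$ shows that the west side of $v_{ij}$ is inner exactly when $i>0$, and its east side exactly when $i<a$. Comparison with $v_{0j}$ does the same for the south and north sides. Thus $i$ and $j$ are the numbers of steps that can be taken from $v_{ij}$ to the west and to the south, so the $v_{ij}$ are distinct. No link leaves them, so they exhaust the network, which is then the network of a mosaic.

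Now consider the network of a mosaic. If the mosaic is solvable then (B) provides a solution. Conversely, no solution uses an alarm, because an alarm on a link would have to contain the two matching types of its ports. By connectedness, either all nodes satisfy (B), and the mosaic is solvable, or all satisfy (C). In the latter case, at every node $v$ with $\sN$ and $\sE$ inner, \eqref{Pass} gives
\begin{multline*}
c'_\sE(v)=c'_\sW(v\sE)=c_\sN(v\sE)=c_\sS(v\sE\sN)\\
=c_\sW(v\sN\sE)=c_\sE(v\sN)=c'_\sS(v\sN)=c'_\sN(v).
\end{multline*}
So $\sum_dp_d=o(\tau)$ must hold at all nodes. When these equations are added, every link is counted twice and the origin once, which gives $0=1$.
\end{proof}

\section{Untangling the wires}\label{Wires}

We will encode elements of a domain $\A$ by long binary words, with many words for each element. The encoding should be so irregular that a few free bits suffice to give a word any desired meaning. The same should hold for two words that share their free bits, unless the words are forced to coincide. Throughout this section and the next,
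$$
s:=\max\big(|\A|,10^4\big),\qquad m:=s^4.
$$

\begin{definition}[{\bf Scrambler}]
A map $f:\F^m\to\A$ is a {\bf scrambler} when the equations
$$
f(\alpha(t))=a,\qquad f(\beta(t))=b
$$
have a common solution $t$ for all injective affine maps $\alpha,\beta:\F^s\to\F^m$ and all $a,b\in\A$, except when $\alpha=\beta$ and $a\neq b$.
\end{definition}
\noindent In particular, scramblers are surjective. The notion is akin to that of non-malleable affine extractors \cite{CL17}, but we need only existence, which follows by the usual counting.

\begin{lemma}\label{Scr}
Every domain $\A$ has a scrambler, and one can be computed from $\A$.
\end{lemma}
\begin{proof}
It is enough to treat $\alpha\neq\beta$, since for $\alpha=\beta$ and $a=b$ we can replace $\beta$ by a translate. Choose the values of $f$ independently and uniformly, and fix $\alpha\neq\beta$ and $a,b$. Distinct affine maps differ on at least $2^{s-1}$ points $t$. By injectivity, each of the corresponding pairs $\{\alpha(t),\beta(t)\}$ meets the pairs of at most two other points. So we can select at least $2^s/6$ points with disjoint pairs. Each of them is a solution with probability $|\A|^{-2}\geq s^{-2}$, independently of the rest. The probability that there is no solution is therefore at most $\exp(-2^s/(6s^2))$. There are at most $s^22^{2m(s+1)}$ choices of $\alpha,\beta,a,b$, and the product of these two numbers is less than $1$ for $s\geq10^4$. Thus a scrambler exists, and exhaustive search finds one.
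\end{proof}

Fix a scrambler $f$. The next definition describes how Boolean variables can be shared among the words in a network.
\begin{definition}[{\bf Wiring}]
Let $V$ be a finite set of {\bf blocks}. The {\bf pins} of a block $v$ are the pairs $(v,i)$ with $1\leq i\leq m$. A {\bf wiring} on $V$ is a partition of all the pins into {\bf wires} of one or two pins each. A wire is {\bf private} to $v$ when all its pins are in $v$. It {\bf joins} two distinct blocks $u,v$ when it has a pin in each, and it is then {\bf straight} if it has the form $\{(u,i),(v,i)\}$.
\end{definition}
An assignment of bits to the pins is a family $x=(x_v)_{v\in V}$ of words $x_v\in\F^m$. The assignments that are constant on every wire form a vector space, which we denote $\Lambda$. To {\bf flip} a wire is to add $1$ at its pins, so $y+\Lambda$ consists of the assignments obtainable from $y$ by flips.

Scramblers enter through the following observation. Fix an assignment $x$ and $s$ wires, each with a pin in $v$. If we flip the subset of these wires indicated by $t\in\F^s$, then $x_v$ turns into $\alpha(t)$, where $\alpha$ is an injective affine map. So these flips can give $f(x_v)$ any value. We first use this when no two blocks have many wires in common.

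\begin{lemma}\label{Sparse}
Suppose that every block has fewer than $s$ private wires, and every two blocks are joined by fewer than $s$ wires. Then for every assignment $y$ and every $\sigma:V\to\A$ there is $x\in y+\Lambda$ with $f(x_v)=\sigma(v)$ for all $v$.
\end{lemma}
\begin{proof}
We will set the blocks in two rounds, leaving a small set $Z$ for the second. Put each block into $Z$ independently with probability $1/(4s)$, and let $X_v$ be the number of wires that join $v$ to blocks of $Z$. The total number of wires joining $v$ to other blocks is between $m-2s$ and $m$, so the mean of $X_v$ is between $s^3/4-1/2$ and $s^3/4$. If $n_u$ wires join $v$ to $u$, then $X_v$ is a sum of independent variables with values in $[0,n_u]$, and $\sum_un_u^2\leq sm=s^5$. By Hoeffding's inequality \cite{Hoe63}, $X_v$ deviates from its mean by $s^3/8$ or more with probability at most
$$
2\exp\big(-2(s^3/8)^2/s^5\big)=2e^{-s/32}.
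$$
This event is determined by the choices made for at most $m$ neighbors of $v$, so it is mutually independent of all but at most $m^2$ of the other such events. The Lov\'asz local lemma \cite{AS} says that finitely many events of probability at most $p$, each mutually independent of all but at most $d$ others, can be avoided simultaneously if $ep(d+1)\leq1$. Since $2e^{1-s/32}(s^8+1)\leq1$ for $s\geq10^4$, we can fix $Z$ with
$$
s<X_v<s^3/2\quad\text{ for all }v\in V.
$$

Each block of $Z$ is now joined to blocks outside $Z$ by at least $m-2s-s^3/2\geq s^4/2$ wires, while each outside block is joined to $Z$ by fewer than $s^3/2$. Hence every $Z'\subseteq Z$ has at least $s|Z'|$ outside neighbors. By Hall's theorem, applied to $s$ copies of each block of $Z$, we can allot $s$ outside neighbors to each $z\in Z$ so that no block is allotted twice. Call {\it reserved} one wire from $z$ to each of its allotted neighbors. An outside block meets at most one reserved wire.

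Start with $x=y$. In the first round, consider each $v\notin Z$ in turn. Let $e_v\in\F^m$ be the unit vector of its reserved pin, or $0$ if there is none. As $X_v>s$, there are $s$ unreserved wires that join $v$ to $Z$. Let $\alpha$ be their affine map, and apply the definition of scrambler to $\alpha$ and $\alpha+e_v$. It gives flips after which
$$
f(x_v)=f(x_v+e_v)=\sigma(v).
$$
These flips do not affect other blocks outside $Z$. In the second round, use the $s$ reserved wires of each $z\in Z$ to make $f(x_z)=\sigma(z)$. This does not affect other blocks of $Z$, and outside $Z$ it can only replace $x_v$ by $x_v+e_v$.
\end{proof}

In a general wiring, some pairs of blocks may be forced to carry the same word. The next lemma says that there is no other obstruction. For two blocks $u,v$, we call the $m$ pairs $\{(u,i),(v,i)\}$ their {\bf rungs}, whether or not these pairs are wires.

\begin{lemma}[{\bf Untangling}]\label{Untangle}
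From a wiring on $V$ one can compute, in polynomial time, a set $M$ of disjoint pairs of blocks with the following property. Let $y$ be any assignment, and let $\sigma:V\to\A$ satisfy
\begin{equation}\label{Compat}
\sigma(u)=\sigma(v)\quad\text{ whenever }\{u,v\}\in M\text{ and }y_u=y_v.
\end{equation}
Then there is $x\in y+\Lambda$ with $f(x_v)=\sigma(v)$ for all $v\in V$.
\end{lemma}
\begin{proof}
We use induction on $|V|$. If Lemma \ref{Sparse} applies, take $M=\emptyset$. Otherwise, one of the three cases below occurs. In each of them we pass to a wiring on fewer blocks, and denote its space and its set of pairs by $\Lambda'$ and $M'$.

{\it Case 1: a block $v$ has at least $s$ private wires.} Delete $v$, restrict the wires to the remaining pins, and put $M:=M'$. Every element of $\Lambda'$ extends to an element of $\Lambda$. So, by induction, some $x\in y+\Lambda$ has the required values of $f$ outside $v$. Flips of $s$ private wires then correct $f(x_v)$ and change no other block.

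{\it Case 2: two blocks $u,v$ are joined by at least $s$ wires, not all straight.} Delete both blocks, restrict the wires, and put $M:=M'$. As before, some $x\in y+\Lambda$ has the required values outside $u,v$. Choose $s$ wires joining $u$ and $v$, including one that is not straight. Their flips turn $x_u$ and $x_v$ into $\alpha(t)$ and $\beta(t)$, where the linear parts of $\alpha$ and $\beta$ differ on the basis vector of that wire. Thus $\alpha\neq\beta$, and some $t$ corrects both values.

{\it Case 3: two blocks $u,v$ are joined by at least $s$ straight wires.} Consider the multigraph on the pins whose edges are the two-pin wires and the rungs of $u,v$. All its degrees are at most $2$, and pins outside $u,v$ have degree at most $1$. So each component contains at most two pins outside $u,v$, and the components induce a wiring on $V\setminus\{u,v\}$. Using this wiring, put $M:=M'\cup\{\{u,v\}\}$.

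Every element of $\Lambda'$ extends to an assignment $z$ that is constant on the components, that is, to $z\in\Lambda$ with $z_u=z_v$. By induction, we get $x=y+z$ with the required values outside $u,v$ and with $x_u+x_v=y_u+y_v$. Flips of $s$ straight wires turn $x_u$ and $x_v$ into $\alpha(t)$ and $\beta(t)=\alpha(t)+y_u+y_v$. If $\alpha=\beta$ then $y_u=y_v$, and so $\sigma(u)=\sigma(v)$ by \eqref{Compat}. Therefore, some $t$ again corrects both values.

The construction of $M$ does not involve $y$ or $\sigma$. It consists of at most $|V|$ steps, each of which takes polynomial time.
\end{proof}

\section{Down to two elements}\label{Down}

We now transfer fragile sets to the Boolean domain. For an $r$-ary relation $R$ on $\A$, define its {\bf encoding} to be the $rm$-ary Boolean relation
$$
R^f(x_1,\dots,x_r):=R\big(f(x_1),\dots,f(x_r)\big),\qquad x_1,\dots,x_r\in\F^m,
$$
and put $\Delta^f:=\{R^f\,|\,R\in\Delta\}$. A network over $\Delta$ is encoded by replacing each of its variables with $m$ Boolean ones. It would be convenient if all other connected networks over $\Delta^f$ were satisfiable, as malformed networks were in Lemma \ref{Mosaic}. Two elements are too few for that.

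\begin{example}\label{Ring}
Encode a connected unsatisfiable network, cut one Boolean link, and quantify over all variables except its two ends. This defines a binary relation $C$ that contains neither $(0,0)$ nor $(1,1)$. Then $C(x,y)\land C(y,z)\land C(z,x)$ is unsatisfiable, because a triangle cannot be colored with two colors. Written out over $\Delta^f$, it is not the encoding of any network, since the wires of one block lead to two different blocks.
\end{example}
\noindent So unsatisfiable networks can be spliced into the wires of other networks to make new ones. The proof below accounts for all such combinations by a matching problem.

\begin{theorem}[{\bf Boolean transfer}]\label{Transfer}
Let $\Delta$ be a set of relations on $\A$, and let $f$ be a scrambler for $\A$.

\textup{(i)} A network over $\Delta$ is satisfiable if and only if its encoding is.

\textup{(ii)} $\Delta^f$ is consistent if and only if $\Delta$ is.

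\textup{(iii)} If $\Delta$ is finite and fragile then $\BS(\Delta^f)$ reduces to $\BS(\Delta)$ by a polynomial time Turing reduction.
\end{theorem}
\begin{proof}
Claim (i) holds because $f$ is surjective, and it gives the ``only if'' part of (ii). For the rest, we may assume that $\Delta$ is fragile.

Let $\Phi$ be any network over $\Delta^f$. The ports of each node $R^f$ fall into blocks of $m$, one for each argument of $R$, and the variables of $\Phi$ define a wiring on the set $V$ of all blocks. Let $M$ be given by Lemma \ref{Untangle}. Form the network $\Phi^*$ over $\Delta$ that has a node $R$ for every node $R^f$ of $\Phi$, the blocks as its ports, and the pairs in $M$ as its links. Call its unsatisfiable components {\it bad}. We claim that $\Phi$ is satisfiable if and only if
\begin{equation}\label{Crit}
\begin{gathered}
\text{there is $y\in\Lambda$ such that every bad component}\\
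\text{has a link $\{u,v\}$ with $y_u\neq y_v$.}
\end{gathered}
\end{equation}

Any solution $y$ of $\Phi$ is as in \eqref{Crit}. Indeed, if $y_u=y_v$ on all links of a component, then the values $f(y_v)$ satisfy that component. Conversely, given such a $y$, cut all links of $\Phi^*$ with $y_u\neq y_v$. Every component of the resulting network either has a loose port or is a component of $\Phi^*$ that is not bad. By fragility, this network has a solution. As a map $\sigma:V\to\A$ on the ports, the solution satisfies \eqref{Compat}. Lemma \ref{Untangle} now gives $x\in y+\Lambda=\Lambda$ with $f(x_v)=\sigma(v)$ for all $v$, and $x$ is a solution of $\Phi$. This proves the claim.

If $\Delta$ is consistent then there are no bad components, $y=0$ satisfies \eqref{Crit}, and (ii) follows.

For (iii), we find the bad components by queries to $\BS(\Delta)$, and it remains to test \eqref{Crit}. Consider the multigraph on the pins whose edges are the two-pin wires and the rungs of all links of bad components. Since the pairs in $M$ are disjoint, it is a disjoint union of paths and cycles. A wire and a rung with the same ends count as a cycle. Call a rung {\it twisted} by $y\in\Lambda$ when $y$ takes different values at its ends. By propagating values along the paths and cycles, we see that the possible sets of twisted rungs are exactly those with an even number of rungs on every cycle. Condition \eqref{Crit} asks for such a set that contains a rung of every bad component.

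Call a cycle {\it odd} when it has an odd number of rungs. Then \eqref{Crit} holds if and only if every bad component and every odd cycle can select one of its own rungs so that no rung is selected twice. To see this, suppose first that $y$ is given. Let each bad component select a twisted rung, and each odd cycle an untwisted one. The selections are distinct, as a rung belongs to only one component and at most one cycle. Conversely, given the selections, twist all rungs except those selected by the odd cycles. Every cycle then has an even number of twisted rungs, and every bad component has at least one. Finally, existence of such selections is a bipartite matching problem, so it can be decided in polynomial time.
\end{proof}

\section{All of NP from Boolean relations}\label{NPsec}

To put the mosaics to work, we recall the standard simulation of Turing machines by tiles \cite{vEB97}. Our machines may be nondeterministic. They have one tape, infinite to the right, with input letters $0,1$ and the blank $\square$. The head starts at the first cell and never falls off the tape, and a machine that has halted idles in place.

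The tile system of a machine has a single color. Its tiles correspond to the nine kinds of position in a rectangle with at least two rows and two columns: four corners, four borders and the interior. Each of the three bottom tiles comes in three versions, labeled $0$, $1$ and $\square$. The rules are as follows, with a dummy value on all inner sides that are not mentioned.
\begin{itemize}
\item A bottom tile puts its label on its north side, together with the initial state if it is the origin. It also puts the label on its east side, if that is inner. On an inner west side it allows any label, except that $\square$ is allowed only if its own label is $\square$.
\item A tile in a middle row does one of three things. It may copy a tape symbol from south to north. It may receive a symbol and a state from the south and execute an instruction. Then the new symbol goes north, and the new state goes with it if the head stays, or onto the appropriate inner side, with an outward arrow, if the head moves. Or it may receive a symbol from the south and a state with an inward arrow from the east or west, and send both north.
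\item A top tile allows on its south side any tape symbol, alone or with the accepting state.
\end{itemize}
The edges between consecutive rows then carry consecutive configurations. A mosaic with $h$ rows and $l$ columns is solvable if and only if its bottom row spells a binary word $w$ followed by zero or more blanks, and the machine can accept $w$ in at most $h-2$ steps within the first $l$ cells.

\begin{theorem}[{\bf Full power of NP}]\label{AllNP}
For every language $L$ in \textup{NP} there is a Boolean relation $R$ such that $L$ reduces to $\BS(R)$ by a polynomial time many-one reduction, and $\BS(R)$ reduces to $L$ by a polynomial time Turing reduction.
\end{theorem}
\begin{proof}
We may assume that $L\subseteq\{0,1\}^*$. Choose a polynomial time nondeterministic machine for $L$ all of whose computations on a given input, accepting or not, halt after the same number of steps and visit the same cells. Such a machine is obtained by guessing a witness whose length is determined by that of the input, and then running an oblivious verifier, one whose head movements depend only on the length of its input \cite[ch.\,1]{AB}. Let $\Delta$ consist of the relations $R_\tau$ of its tile system.

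A word $w$ is in $L$ if and only if a large enough mosaic, of polynomial size, with $w$ and blanks in the bottom row is solvable. By Lemma \ref{Mosaic}, this is a many-one reduction of $L$ to $\BS(\Delta)$.

Conversely, by the same lemma, a network over $\Delta$ is satisfiable if and only if those of its components that are mosaics are solvable. Such components are recognized in polynomial time by following the links from the origin. A mosaic whose bottom row is not a binary word $w$ followed by blanks is unsolvable. Otherwise, we run any one computation on $w$, and learn how much time and space all of them take. If they do not fit into the mosaic then it is unsolvable, and if they do then it is solvable exactly when $w\in L$. This is a Turing reduction of $\BS(\Delta)$ to $L$.

The set $\Delta$ is finite and fragile. By Theorem \ref{Transfer}, we get reductions of the same two kinds between $L$ and $\BS(\Delta^f)$. The relations of $\Delta^f$ are non-empty, so by Lemma \ref{Basic}(i),(ii) we can take their Cartesian product as $R$.
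\end{proof}

Ladner proved that if $\mathrm{P}\neq\mathrm{NP}$ then some language in NP is neither in P nor NP-hard under polynomial time Turing reductions \cite{Lad75}. Taking it as $L$, we obtain the following.
\begin{corollary}[{\bf No read-twice dichotomy}]\label{NoDich}
If $\mathrm{P}\neq\mathrm{NP}$ then there is a Boolean relation $R$ for which $\BS(R)$ is neither in \textup{P} nor \textup{NP}-complete.
\end{corollary}
\noindent Edge CSP are often defined by requiring every variable to occur exactly twice, in two different nodes \cite{KKR}. Both results hold under that convention as well. Indeed, the networks produced from $L$ have no loops, and their loose ports can be removed by Feder's doubling \cite{Fed01}. One takes two copies of the network and links each loose port to its twin, which does not affect satisfiability.

\section{Sheffer relations and maximal classes}\label{Compl}

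We now return to completeness, on an arbitrary finite domain $\D\supseteq\{0,1\}$. The connection to satisfiability is made by hiding a bond Sheffer relation behind a disjunction, where only an unsatisfiable network can reach it. Fix a bond Sheffer relation $S$ on $\D$, as in Lemma \ref{Basic}(iv). For a non-empty relation $P$ on $\D$ define
$$
\widehat P(x,x',y):=P(x)\land\big[P(x')\lor S(y)\big],
$$
where $x,x',y$ are disjoint lists of variables, and put $\widehat\Gamma:=\{\widehat P\,|\,P\in\Gamma\}$.

\begin{lemma}\label{Switch}
Let $\Gamma$ be a set of non-empty relations on $\D$.

\textup{(i)} If $\Gamma$ is consistent then so is $\widehat\Gamma$.

\textup{(ii)} If $\Gamma$ is not consistent then $\widehat\Gamma$ is bond complete.

\textup{(iii)} If $P\in\Gamma$ contains no constant tuple then $\widehat P$ is pp-complete.
\end{lemma}
\begin{proof}
(i) In a network over $\widehat\Gamma$, replace each node $\widehat P(x,x',y)$ by $P(x)\land P(x')$. The result is a network over $\Gamma$. Any of its solutions, extended arbitrarily to the variables that disappeared, satisfies the original network.

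(ii) By Lemma \ref{Basic}(ii), both $P(x)$ and $P(x')\lor S(y)$ are bonds of $\widehat P$. Take an unsatisfiable network over $\Gamma$ with the fewest nodes, and write it as $\Psi\land P(z)$. By minimality, $\Psi$ is satisfiable (it may be empty). For fresh variables $y$, quantify all other variables in
$$
\Psi\land\big[P(z)\lor S(y)\big].
$$
This is a bond of $\widehat\Gamma$. The first disjunct is incompatible with $\Psi$, so the bond equals $S$.

(iii) In this case $S(y)=\exists x\,\exists t\,\widehat P\big(x,(t,\dots,t),y\big)$.
\end{proof}

Note that consistency of a set of Boolean relations does not depend on whether they are regarded as relations on $\{0,1\}$ or on $\D$. In the next theorem, relations are given by listing their tuples.

\begin{theorem}[{\bf Undecidability of completeness}]\label{Undec}
Fix a finite domain $\D$ with at least two elements. From a deterministic Turing machine one can compute a pp-complete relation $T$ on $\D$ with the following properties.

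\textup{(i)} If the machine halts on the empty input then $T$ is a bond Sheffer relation.

\textup{(ii)} If it does not halt then every network over $T$ is satisfiable, and $I_3$ is not a bond of $T$.

\noindent Hence it is undecidable whether a pp-complete relation on $\D$ is a bond Sheffer relation, and whether it bonds teridentity.
\end{theorem}
\begin{proof}
Put the machine into the form used in Section \ref{NPsec}, with accepting as the only way to halt. Take its tile system and discard the bottom tiles labeled $0$ or $1$. There is a solvable mosaic if and only if the machine halts on the empty input. Now turn the rules into colors. The new system has a tile for each old tile $\tau$ and each $h\in H_\tau$, with the same inner sides as $\tau$ and with colors given by $h$. All the new rules are empty. The new system has a mosaic if and only if the machine halts, and none of its mosaics is solvable. Let $\Delta$ be its set of relations. By Lemma \ref{Mosaic}, $\Delta$ is consistent if and only if the machine does not halt.

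Compute a scrambler $f$, and let $P$ be the Cartesian product of the relations in $\Delta^f$. By Theorem \ref{Transfer}(ii) and Lemma \ref{Basic}, $P$ is also consistent if and only if the machine does not halt.

We check that $P$ has no constant tuple. Otherwise, there would be an element $a\in\A$, equal to $f(0,\dots,0)$ or $f(1,\dots,1)$, such that $(a,\dots,a)$ lies in every relation of $\Delta$. It cannot be in $B$, since the rules are empty. It cannot be an alarm, since an interior tile has sides of four different types. Nor can it be a triple, since at the origin, whose inner sides are $\sN$ and $\sE$, we would have $p_\sN+p_\sE=0$ and $c'_\sN=c'_\sE$, contrary to (C).

Put $T:=\widehat P$. By Lemma \ref{Switch}, $T$ is always pp-complete, it is bond complete if the machine halts, and it is consistent otherwise. In the last case $T$ is not bond complete, so $I_3\notin\cl T$ by Lemma \ref{Basic}(iii).
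\end{proof}

In case (i), $T$ bonds teridentity and all Boolean clauses, so $\BS(T)$ is NP-complete. Thus no algorithm can even tell the NP-complete problems $\BS(T)$ from those in which every network is satisfiable. There is also a consequence for the size of decompositions.
\begin{corollary}\label{Size}
Fix a finite domain with at least two elements. There is no computable function $g$ such that every $n$-ary bond Sheffer relation on it bonds teridentity by a network with at most $g(n)$ nodes.
\end{corollary}
\begin{proof}
Otherwise, a finite search would distinguish the two cases of Theorem \ref{Undec}.
\end{proof}

Theorem \ref{Undec} leaves room for a short list of maximal classes with undecidable membership. Our last result excludes this too. It relies on the fact that a scrambler depends only on the domain, and so can serve infinitely many relations at once.

\begin{theorem}[{\bf Maximal classes}]\label{Max}
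On every finite domain with at least two elements there are exactly $2^{\aleph_0}$ maximal bond closed classes.
\end{theorem}
\begin{proof}
Let $\A$ consist of two alarms $*_0,*_1$ and the triples $(p,c^0,c^1)\in\F^3$. For $n\geq1$ and $j\in\{0,1\}$, define the $n$-ary relation $K_n^j$, said to be of {\it kind} $j$, to consist of the following tuples:
\begin{itemize}
\item those that contain $*_j$ but not $*_{1-j}$;
\item those made of triples, in which all the bits $c^j$ are equal, and either the bits $p$ add up to $j$ or the bits $c^{1-j}$ are not all equal.
\end{itemize}
We claim that a connected network over these relations is unsatisfiable if and only if it consists of two nodes, $K_n^0$ and $K_n^1$, joined by $n$ links.

If there are loose ports, or links whose ends have the same kind, give each of these variables the alarm of that kind. As in Lemma \ref{Mosaic}, parity adjustment completes this to a solution with values $(p,0,0)$ on the other links. So suppose that every port is linked to a port of the other kind. If there are at least three nodes then some node $v$ has two distinct neighbors $u,u'$. On each link, put $c^j=1$ if its end of kind $j$ is $u$, and $c^j=0$ otherwise. The relation at $v$ then holds whatever the bits $p$ are, and parity adjustment with the root $v$ gives a solution. The only remaining possibility is a pair of nodes as in the claim. There no alarm is allowed by both nodes, the first node makes all $c^0$ equal, and the second makes all $c^1$ equal. So the bits $p$ would have to add up both to $0$ and to $1$. This proves the claim.

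For each binary sequence $\xi=(\xi_1,\xi_2,\dots)$ let $\Delta_\xi:=\{K_n^{\xi_n}\,|\,n\geq1\}$. By the claim, every $\Delta_\xi$ is consistent, while $\Delta_\xi\cup\Delta_\eta$ is not when $\xi\neq\eta$. Fix one scrambler $f$ for $\A$. By Theorem \ref{Transfer}(ii), the same is true of the Boolean sets $\Gamma_\xi:=\Delta_\xi^f$. By Lemma \ref{Switch}, none of the sets $\widehat\Gamma_\xi$ is bond complete on $\D$, but the union of any two of them is.

A bond closed set is incomplete exactly when it omits $S$. As bonds involve finitely many relations, the union of a chain of such sets is again bond closed and omits $S$. By Zorn's lemma, each $\widehat\Gamma_\xi$ is contained in a maximal class, and no maximal class contains two of them. So there are at least $2^{\aleph_0}$ maximal classes. There are no more, since there are only countably many relations on $\D$.
\end{proof}
\noindent In clone theory, empty relations are usually included in every closed class. Neither theorem depends on this convention, because adding empty relations to a set creates no new non-empty bonds.

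\section{Conclusions and open problems}\label{Conc}

Teridentity turns pp-compositions into bonds, so the two notions agree whenever it is available. We showed that its availability cannot be decided on any finite domain with at least two elements, and that there are continuum many maximal obstructions to bond completeness. Without teridentity, satisfiability over a single Boolean relation can have the complexity of any problem in NP, up to polynomial time Turing reductions.

The arities of our relations exceed $10^{16}$. We made no attempt to reduce them, but the method needs long blocks in an essential way. For single Boolean relations of arity at most three, Cook and Bruck determined which ones bond which \cite{CB05}. It would be interesting to know how far a classification can be continued, and, assuming $\mathrm{P}\neq\mathrm{NP}$, what the least arity is in Corollary \ref{NoDich}.

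Our incomplete sets are consistent, so they do not bond all unary relations. Koshkin suggested that unary relations might play the role that $1$-input functions play in Slupecki's criterion \cite{Kosh26}, and for bonds our results leave this possibility intact. Is bond completeness decidable for finite sets that contain all unary relations, or all unary and binary ones? The second version is closest to Peirce's concerns, since unary and binary relations are exactly what his thesis declares insufficient.

Finally, one can allow each variable $k\geq3$ occurrences. With both constants available, Boolean satisfiability is then as hard as without any bound \cite{DF03}. We do not know whether a Boolean dichotomy holds for such $k$ without constants. Our argument does not extend directly, because the splicing in Lemma \ref{Untangle} could then create wires with more than $k$ pins.

\end{document}
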